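# WHEN LIGHT PROBES DETERMINE END-TO-END QUALITY OF SERVICE: INDEPENDENT FIFO LINKS WITH NONSTATIONARY CROSS TRAFFIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspirot et al. [1] proposed to predict the quality of service (QoS) of a heavy stream from the interarrival times of light probes. We ask whether light probes carry enough information for this. We consider a series of FIFO links, each with its own independent packet cross traffic. We assume that every link is sometimes busy but can be found idle at any finite set of instants, that no arrival or emptying is tied to a fixed time, and that the path has been empty at arbitrarily early times. The traffic may otherwise be nonstationary and arbitrarily dependent in time. We prove that, for every $\varepsilon>0$, the interarrival laws of probe trains of total size at most $\varepsilon$ determine the number of links, their capacities in order, and the law of each workload process. With infinite buffers they therefore determine the delay law of every stream. On a compact class of such paths, finitely many trains predict a bounded continuous QoS metric to any given accuracy, without the stream ever being sent. Examples show that neither the independence nor the idleness assumption can be removed.

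**Keywords.** End-to-end active measurements, identifiability, nonstationary traffic, QoS, network tomography.

## 1. Introduction and Motivation

The direct way to learn how a network path would treat a video is to send the video, but this loads the path being measured. Aspirot, Belzarena, Perera and Bazzano [1] proposed to send small probes instead, and to obtain the QoS as a function $\Phi$ of the distribution of their interarrival times. They learn $\Phi$ in a training phase in which the video is sent, and they prove that their estimator converges under a nonstationary mixture model.

Convergence of a regression does not tell us how much the regressor knows about the response, and there are reasons to doubt that it knows enough:

1. A heavy stream builds its own queues, which light probes never do.
2. A probe that waits at a link loses the timing it acquired at earlier links.
3. While a link transmits a cross packet it releases no probe, so the next link goes unobserved.

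We show that these obstacles can be overcome on a path of any length. We need independent links and three conditions on their idle periods, stated as (H1)–(H4) in section 4.2. Under these hypotheses:

1. Arbitrarily light trains determine the whole path, and so the delay law of every stream (Theorem 1). No Poisson, Markov, mixing, moment or stationarity assumption is made. Corollary 2 treats a finite buffer model.
2. For stationary traffic, the dispersion law of one pair of vanishing probes gives explicitly the capacity and the available bandwidth of every link (Corollary 1).
3. On a compact class of paths, each bounded continuous QoS metric is uniformly close to a polynomial in finitely many probe statistics. This gives a predictor with no training phase (Theorem 2).

These results concern the information contained in the measurements. Theorem 1 uses arbitrarily small probes and exact timestamps, and Theorem 2 gives no bound on the number of trains required.

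Section 2 reviews earlier work, and section 3 sets up the problem and outlines the method. Section 4 contains the theorems and their proofs. Section 5 gives counterexamples, and section 6 lists what remains open.

## 2. Related works

The closest results fall into three groups.

1. *One queue.* Machiraju et al. [12] raised the question of what probing can identify in principle. They gave inversion formulas for the cross traffic law at a single hop and described their limits. Jacobovic and Kobzantsev [6] estimate the service law of one M/G/1 queue from workload samples, without stationarity or stability.
2. *Several queues with a specified traffic model.* Baccelli, Kauffmann and Veitch [2] recover the residual bandwidths of a Kelly network from probe delays. Dey et al. [3] fit independent discrete time queues with i.i.d. arrivals to packet pair data, and note that identifiability can fail. Glynn and Mandjes [5] identify Jackson networks from passive end-to-end records; in a two-node tandem they obtain the service rates only up to order.
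3. *Several queues with general traffic.* Liu et al. [10] analyze the mean dispersion of a train, whose bias for the available bandwidth vanishes for large packets or long trains. Lübben et al. [11] estimate service curves, which give performance bounds, by loading the path. Rizk et al. [15] estimate traffic correlations with probes.

We know of no earlier result that identifies the traffic laws of several links when these laws are of unspecified form.

We borrow several ideas. Probes of unequal sizes were used by Lai and Baker [8] and by Pásztor and Veitch [13]. That modes of the dispersion reveal link capacities is known from [4] and [7], and our Lemma 2 is an exact limiting form of these observations. The queueing recursion comes from [9], and Lemma 1 is classical [14]. The main new steps are Lemmas 4 and 5, which separate the links.

## 3. Problem formulation and proposed solution

A *workload* is a right-continuous function $w:\mathbb R\to[0,\infty)$ with finitely many jumps in each bounded interval, all of them upward. Between jumps it decreases at unit speed while positive, and otherwise stays at zero. An *event* of $w$ is a jump time or a time at which $w$ reaches zero from above.

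A *path* consists of $m$ store-and-forward FIFO links in series. Link $i$ has capacity $C_i=1/b_i$ and, except in Corollary 2, an infinite buffer. Its cross traffic uses that link only. The time needed to clear it, when we send nothing, is a random workload $W_i(t)$. The link is *idle* at $t$ if $W_i(t)=0$. Constant propagation delays are removed by shifting the clock of each link, so all delays are net of propagation.

A *stream* is a finite list of packets with sending times $t_1\le\dots\le t_n$ and sizes $\ell_1,\dots,\ell_n>0$. It is an *$\varepsilon$-light train* if $\sum_k\ell_k\le\varepsilon$. The receiver records only the differences between exit times, so no clock synchronization is needed. Two paths are *$\varepsilon$-equivalent* if, for every $\varepsilon$-light train, these differences have the same joint law on both. The question is whether $\varepsilon$-equivalent paths must treat every stream alike.

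Put
$$f_i(t)=t+W_i(t),\qquad F_0(t)=t,\qquad F_i=f_i\circ F_{i-1},\qquad F=F_m .$$
These maps are nondecreasing, right-continuous and not smaller than the identity. A packet of size zero sent at $t$ would leave link $i$ at $F_i(t)$. The last link at which it would wait is
$$L(t)=\max\{i: W_i(F_{i-1}(t))>0\},$$
with $L(t)=0$ if it never waits.

The solution has three steps.

1. A tiny probe followed by a much larger one, itself still small, reveals $F(t)$ and $L(t)$. This also gives the capacities.
2. A probe of size $\sigma$ that never waits reaches link $i$ after a time proportional to $\sigma$, with a factor that depends on $i$. Varying $\sigma$ is like varying the angle of a ray in tomography. It separates the idle periods of the different links.
3. The first two steps give the law of each $F_i$. We then cancel the random time change $F_{i-1}$ in $F_i=f_i\circ F_{i-1}$.

## 4. Theoretical results

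We first recall two known tools. We then prove the identification theorem, and finally turn it into a prediction procedure.

### 4.1. Previous results

Let $I_i(x,y)$ be the Lebesgue measure of $\{t\in[x,y]:W_i(t)=0\}$. Let $a_k^i$ be the time at which packet $k$ of a stream leaves link $i$, with $a_k^0=t_k$. The extra work caused by the stream drains exactly when the link would otherwise be idle. Hence, as in [9],
$$a_k^i=f_i(a_k^{i-1})+r_k^i+b_i\ell_k,\qquad r_1^i=0,\qquad r_{k+1}^i=\big(r_k^i+b_i\ell_k-I_i(a_k^{i-1},a_{k+1}^{i-1})\big)^+ . \tag{1}$$
In particular, the residuals satisfy
$$0\le r_k^i\le b_i(\ell_1+\dots+\ell_{k-1}). \tag{2}$$

The second tool is a uniqueness property of sums of ridge functions [14]. We prove the version we need.

**Lemma 1.** *Let $0\le\kappa_1<\dots<\kappa_m$, and let $g_1,\dots,g_m$ be continuous on $(a,\infty)$, where $a\ge-\infty$. If $\sum_i g_i(u+\kappa_i\sigma)=0$ for all $u>a$ and $0<\sigma<\varepsilon$, then each $g_i$ is a polynomial.*

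*Proof.* Let $\chi$ be a smooth probability density supported in $(0,\delta)$. The smooth functions $\tilde g_i(u)=\int g_i(u+v)\chi(v)\,dv$ satisfy the same identity. Differentiate it $j$ times in $\sigma$ and $m-1-j$ times in $u$, and let $\sigma\to0$. This gives
$$\sum_i\kappa_i^{\,j}\,\tilde g_i^{(m-1)}(u)=0,\qquad 0\le j\le m-1 .$$
The Vandermonde matrix is invertible, so $\tilde g_i^{(m-1)}=0$. Letting $\delta\to0$, each $g_i$ is a pointwise limit of polynomials of bounded degree, hence a polynomial. □

### 4.2. Nonstationary path model

For a finite set $S\subset\mathbb R$ let
$$q_i(S)=P(W_i=0\text{ on }S),\qquad Q_i(S)=\prod_{j>i}q_j(S).$$
A path is *admissible* if the following hypotheses hold.

- **(H1)** $W_1,\dots,W_m$ are independent.
- **(H2)** For each $i$ and each fixed $t$, almost surely $t$ is not an event of $W_i$.
- **(H3)** $q_i(S)>0$ for each $i$ and each finite $S$.
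- **(H4)** Each $W_i$ is positive somewhere with positive probability. Almost surely there are intervals, arbitrarily far in the past, on which all links are idle.

*Remark.* Stationary workloads satisfy (H2), by Fubini's theorem, because events are countable. Hypothesis (H3) holds if a link can stay idle over any given bounded interval. This is the case for a stable link fed by Poisson traffic, or by independent ON-OFF sources with unbounded OFF periods, heavy tailed or not. The second part of (H4) holds for a network that starts empty. It also follows from (H1)–(H3) when the links are jointly stationary and ergodic.

*Remark.* The time at which a packet reaches link $i$ depends only on $W_1,\dots,W_{i-1}$. By (H1) and (H2) it is almost surely not an event of $W_i$. The same is true of $F_{i-1}(t)$ for fixed $t$. Near a time that is not an event, $f_i$ is the identity if the link is idle, and is constant otherwise. We use these facts repeatedly.

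Write
$$\kappa_i=b_1+\dots+b_{i-1},\qquad \beta_i=b_i+\dots+b_m\quad(1\le i\le m),\qquad \beta_0=1+\beta_1 .$$
Units are fixed once and for all, so a number may serve as a time or as a size.

Given $t_1<\dots<t_n$ and a small $s>0$, put $\sigma_k=s^{2(n-k)+1}$. The train $\mathcal T_s$ has, for each $k$, a *leader* of size $s\sigma_k$ sent at $t_k$ and a *trailer* of size $\sigma_k$ sent at $t_k+\sigma_k$. Let $x_k$ and $y_k$ be their exit times.

**Lemma 2.** *Under (H1) and (H2), almost surely as $s\to0$,*
$$x_k\to F(t_k),\qquad (y_k-x_k)/\sigma_k\to\beta_{L(t_k)}\qquad(1\le k\le n).$$

*Proof.* The packets sent before trailer $k$ have total size $o(\sigma_k)$. By (2), the residuals of both probes of pair $k$ are $o(\sigma_k)$ at every link. We show by induction on $i$ that the leader leaves link $i$ at $F_i(t_k)+o(\sigma_k)$, and the trailer at $F_i(t_k)+c_i\sigma_k+o(\sigma_k)$. For $i=0$ this holds with $c_0=1$.

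If link $i$ is idle at $F_{i-1}(t_k)$, then $f_i$ is the identity near that point, and (1) gives the claim with $c_i=c_{i-1}+b_i$. Otherwise $f_i$ is constant near that point, and (1) gives the claim with $c_i=b_i$. Thus $c_m=\beta_{L(t_k)}$. □

From now on, primes denote the objects attached to a second path.

**Lemma 3.** *If two admissible paths are $\varepsilon$-equivalent, then:*

*(a) $m=m'$ and $b_i=b_i'$ for all $i$;*

*(b) $(F,L)$ and $(F',L')$ have the same finite-dimensional laws;*

*(c) for every finite $S$, every $u>\max S$ and every $0<\sigma<\varepsilon$,*
$$\prod_i q_i(S\cup\{u+\kappa_i\sigma\})=\prod_i q_i'(S\cup\{u+\kappa_i\sigma\}). \tag{3}$$
*The set $S$ may be empty, with $\max\emptyset=-\infty$.*

*Proof.* (a) The train $\mathcal T_s$ is $\varepsilon$-light for small $s$. By Lemma 2 with $n=1$, the variable $\beta_{L(t)}$ has the same law on both paths, for every $t$.

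By (H1) and (H3), $P(L(t)=0)>0$. For $i\ge1$, (H4) and right-continuity give a $t$ with $P(W_i(t)>0)>0$. For this $t$,
$$P(L(t)=i)\ge\prod_{j<i}q_j(\{t\})\;E\big[1_{\{W_i(t)>0\}}\,Q_i(\{f_i(t)\})\big]>0 .$$
So the atoms of these laws, taken over all $t$, are exactly $\beta_0>\beta_1>\dots>\beta_m$. They determine $m$ and the $b_i$.

(b) Let $D(t)=F(t)-t$. The quantities
$$x_k-t_k-\min_l(x_l-t_l)\qquad\text{and}\qquad (y_k-x_k)/\sigma_k$$
are functions of the interarrival times. By Lemma 2, the joint law of the variables $D(t_k)-\min_lD(t_l)$ and $L(t_k)$ is therefore the same on both paths.

Now enlarge the list of times by the first $p$ terms of an enumeration of the rationals below $t_1$. By (H4), the minimum is almost surely zero for all large $p$. Letting $p\to\infty$ proves (b).

(c) Build $\mathcal T_s$ on $S$ together with the first $p$ rationals below $\min(S\cup\{u\})$, and append a probe of size $\sigma$ sent at $u$. This train is $\varepsilon$-light for small $s$. By (1) and (2), the exit time of the last probe converges almost surely, as $s\to0$, to the exit time $z$ that it would have if sent alone. Subtracting the smallest leader delay as in (b), we see that
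$$e=\sum_{t\in S}D(t)+(z-u-\sigma\beta_1)$$
is an almost sure limit of functions of the interarrival times, as $s\to0$ and then $p\to\infty$. So $P(e=0)$ is the same on both paths.

All terms of $e$ are nonnegative. We have $D(t)=0$ exactly when all links are idle at $t$. We have $z=u+\sigma\beta_1$ exactly when the last probe never waits, that is, when $W_i(u+\kappa_i\sigma)=0$ for all $i$. By (H1), $P(e=0)$ is the left side of (3). □

**Lemma 4.** *If two admissible paths are $\varepsilon$-equivalent, then for every $i$ we have $q_i=q_i'$, and $F_i$ and $F_i'$ have the same finite-dimensional laws.*

*Proof.* For $\mathbf t=(t_1,\dots,t_n)$ let $\mu_i^{\mathbf t}$ be the law of $(F_i(t_k))_k$. We have $L(t)\le i$ exactly when all links $j>i$ are idle at $F_i(t)$, and in that case $F(t)=F_i(t)$. Hence, by (H1),
$$P\big(L(t_k)\le i\text{ for all }k,\ (F(t_k))_k\in B\big)=\int_B Q_i(\{y_1,\dots,y_n\})\,\mu_i^{\mathbf t}(dy). \tag{4}$$
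By Lemma 3(b) and (H3), it follows that
$$\mu_i'^{\,\mathbf t}(dy)=\frac{Q_i}{Q_i'}(\{y_1,\dots,y_n\})\;\mu_i^{\mathbf t}(dy),\qquad 0\le i\le m. \tag{5}$$
It is therefore enough to prove that $q_j=q_j'$ for all $j$.

We use induction on the number of points, the empty set being trivial. Suppose that $q_j(S)=q_j'(S)$ for all $j$. For $u>\max S$ put
$$g_j(u)=\log q_j(S\cup\{u\})-\log q_j'(S\cup\{u\}).$$
We must show that $g_j=0$. These functions are finite by (H3) and continuous by (H2). By (3) and Lemma 1 they are polynomials. So are the sums $G_i=\sum_{j>i}g_j$, for $0\le i\le m$.

Let $\mathbf t$ list the points of $S$ followed by $u$. Integrate (5) over the set on which $y_k=t_k$ for all points of $S$. This set has mass $\prod_{j\le i}q_j(S)>0$ under $\mu_i^{\mathbf t}$. By the induction hypothesis it has the same mass under $\mu_i'^{\,\mathbf t}$. We obtain
$$E\big[\exp G_i(F_i(u))\ \big|\ F_i(t)=t\text{ for all }t\in S\big]=1\qquad\text{for all }u>\max S. \tag{6}$$
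A nonzero polynomial has a constant strict sign on $[u,\infty)$ for large $u$. Since $F_i(u)\ge u$, this would contradict (6). Thus every $G_i$ vanishes, and so does $g_j=G_{j-1}-G_j$. □

It remains to pass from the compositions $F_i$ to their factors. Link $i$ is seen only at the times at which the earlier links release probes, so this cannot be done trajectory by trajectory.

**Lemma 5.** *Consider two admissible paths. Suppose that $F_{i-1}$ and $F_{i-1}'$ have the same finite-dimensional laws, and that so do $F_i$ and $F_i'$. Then $W_i$ and $W_i'$ have the same law.*

*Proof.* Write $G=F_{i-1}$ and $f=f_i$. For $h$ equal to $G$, $f$ or $F_i$, define
$$\bar h(y)=\inf\{t:h(t)\ge y\}.$$
This is at most $y$, and it is finite by (H4). By right-continuity, $\bar h(y)\le t$ if and only if $h(t)\ge y$. So the finite-dimensional laws of $h$ and $\bar h$ determine each other, and $\bar F_i=\bar G\circ\bar f$.

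Fix $y\in\mathbb R^n$. Let $\nu$ be the law of $(\bar f(y_k))_k$, and let $\Pi(x,\cdot)$ be the law of $(\bar G(x_k))_k$. The kernel $\Pi$ is the same for both paths. By (H1), the law of $(\bar F_i(y_k))_k$ is $\nu\Pi$. Hence $\lambda=\nu-\nu'$ satisfies $\lambda\Pi=0$, and we must show that $\lambda=0$.

Suppose not. The support $Z$ of $|\lambda|$ is a nonempty closed subset of $\{x:x_k\le y_k\text{ for all }k\}$. So some $x^*\in Z$ maximizes $\sum_kx_k$ on $Z$. For $\delta>0$ let
$$U=\{x:x_k>x_k^*-\delta\text{ for all }k\}.$$
This set has three properties:

1. $|\lambda|(U)>0$, because $U$ is a neighborhood of $x^*$.
2. $\Pi(x,U)=0$ for $x\notin U$, because $\bar G(x_k)\le x_k$.
3. Every $x\in Z\cap U$ satisfies $\max_k|x_k-x_k^*|<n\delta$, by the choice of $x^*$.

Let $A$ be the event that all links $j<i$ are idle at all the points $x_k^*$. By (H1) and (H3), $c=P(A)>0$. Let $2\zeta$ be the distance from the points $x_k^*$ to the events of $W_1,\dots,W_{i-1}$, truncated at 1. By (H2), $\zeta>0$ almost surely. Consider any $x$ with $\max_k|x_k-x_k^*|<\zeta$.

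On $A$, the map $G$ is the identity within distance $\zeta$ of each $x_k^*$. So $\bar G(x_k)=x_k$ for all $k$.

Off $A$, we have $W_j(x_k^*)>0$ for some $j<i$ and some $k$. Then $W_j(x_k^*)\ge\zeta$, and $f_j$ is constant on $[x_k^*-\zeta,x_k^*]$. Since $G\ge f_j$,
$$G(x_k^*-\zeta)\ge x_k^*+W_j(x_k^*)\ge x_k ,$$
and so $\bar G(x_k)\le x_k^*-\zeta$.

Consequently, for $x\in Z\cap U$ and $\zeta>n\delta$, the vector $(\bar G(x_k))_k$ equals $x$ on $A$ and lies outside $U$ off $A$. The restriction of $\Pi(x,\cdot)$ to $U$ is therefore $c$ times the unit mass at $x$, plus a signed measure $e_x$ of total variation norm at most $2P(\zeta\le n\delta)$. Restricting the identity $\lambda\Pi=0$ to $U$ gives
$$c\,\lambda|_U=-\int_U e_x\,\lambda(dx),\qquad\text{hence}\qquad c\,|\lambda|(U)\le2P(\zeta\le n\delta)\,|\lambda|(U).$$
Neither $c$ nor $\zeta$ depends on $\delta$, so this fails for small $\delta$. Thus $\lambda=0$. □

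We can now state the main result.

**Theorem 1.** *Let $\varepsilon>0$. Two $\varepsilon$-equivalent admissible paths have the same number of links, the same capacity at each link, and the same law of $(W_1,\dots,W_m)$. Every stream, whatever its rate and length, has the same joint law of delays on both.*

*Proof.* The number of links and the capacities agree by Lemma 3(a). The law of each $W_i$ agrees by Lemmas 4 and 5, and the joint law agrees by (H1). By (1), the delays of a stream are functions of the capacities and the workloads. □

*Remark.* A burst of probes followed by a video is itself a stream. So on an admissible path the regression of the video's QoS on the probe measurements, which [1] learns by sending video, is already determined by the laws of light trains.

For stationary traffic, part of the inversion is explicit and does not need (H3).

**Corollary 1.** *Let the workloads be independent and stationary, with utilizations $\rho_i=P(W_i(0)>0)\in(0,1)$. Send a probe of size $s^2$ and, a time $s$ later, a probe of size $s$. As $s\to0$, their interarrival time divided by $s$ converges in law to a distribution with exactly $m+1$ atoms $\beta_0>\dots>\beta_m$. If their masses are $p_0,\dots,p_m$ and $\beta_{m+1}=0$, then*
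$$C_i=\frac1{\beta_i-\beta_{i+1}},\qquad 1-\rho_i=\frac{p_0+\dots+p_{i-1}}{p_0+\dots+p_i}.$$
*In particular, this law gives the available bandwidth $C_i(1-\rho_i)$ of every link.*

*Proof.* Apply Lemma 2 with $n=1$. Identity (4) uses only independence, and gives $P(L(t)\le i)=\prod_{j>i}(1-\rho_j)$. □

Suppose next that link $i$ holds at most $B_i>0$ units of work. The part of a cross packet that does not fit is discarded. A packet of ours that does not fit is lost, and the receiver sees which probes are lost.

**Corollary 2.** *In this finite buffer model, under (H1)–(H4), the $\varepsilon$-light trains determine $m$, the capacities and the laws of the $W_i$. Among paths on which each $W_i$ reaches $B_i$ with positive probability, they also determine the buffer sizes and the joint law of the delays and losses of every stream.*

*Proof.* Truncation at $B_i$ preserves the order of two workloads and does not increase their difference. So the first identity in (1) still holds for packets that are not lost, with residuals satisfying (2). The lemmas use nothing else about the residuals, and we only need to check the effect of losses.

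Near a time that is not an event, $W_i$ is zero or strictly decreasing, so it is locally bounded away from $B_i$. Hence almost surely no probe of $\mathcal T_s$ is lost for small $s$.

In Lemma 3(c), reduce $\varepsilon$ so that the last probe fits in every empty buffer of both paths, and give it exit time $\infty$ if it is lost. The observable approximations of $e$ still tend to zero on $\{e=0\}$, and their lower limit is at least $e$ elsewhere. The probability that they are below $\delta$ therefore still yields $P(e=0)$, on taking upper limits and then letting $\delta\to0$. This proves the first assertion.

Under the additional condition, $B_i$ is the essential supremum of $\sup_tW_i(t)$. In the presence of a stream, the actual workload $v$ is at least $W_i$. When $W_i$ jumps by $\Delta$, $v$ jumps to $\min(v+\Delta,B_i)$, whether or not the cross packet was truncated. So the fate of the stream is a function of the $W_i$, $C_i$ and $B_i$. □

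### 4.3. Prediction without training

We return to infinite buffers and consider measurements made on a single realization of the traffic.

Say that $w_n\to w$ if $w_n(t)\to w(t)$ at all continuity points of $w$ and the idle times $I(x,y)$ converge for all $x<y$. This is the convergence of a separable metric, since $t+w(t)$ is monotone and $I$ is 1-Lipschitz in each argument. We identify a path with the law $P$ of its capacities and workloads. We equip these laws with a metric for weak convergence, different values of $m$ lying in different components.

Fix a stream $V$ and a bounded continuous function $\psi$ of its delays, such as a smoothed fraction of late packets. Put $Y(P)=E_P\psi$. A *probe statistic* is a functional $X(P)=E_P\varphi$, where $\varphi$ is a $[0,1]$-valued Lipschitz function of the interarrival times of an $\varepsilon$-light train.

A *session* consists of a length $T$, capacities and arbitrary deterministic workloads $w=(w_1,\dots,w_m)$. Its *time-average law* $P_T$ is the law of $w(\tau+\cdot)$ with $\tau$ uniform on $[0,T]$. Thus $Y(P_T)$ is the QoS that $V$ would have received, averaged over its starting time.

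**Theorem 2.** *Let $\mathcal K$ be a compact set of admissible paths, and let $\varepsilon,\eta>0$. There are probe statistics $X=(X_1,\dots,X_d)$, a polynomial $\Phi$ and a constant $c>0$ with the following properties.*

*(a) $|Y(P)-\Phi(X(P))|<\eta$ for every $P\in\mathcal K$.*

*(b) Take any sequence of sessions with $T\to\infty$ and $\operatorname{dist}(P_T,\mathcal K)\to0$. In each session send $N$ copies of each of the $d$ trains, shifted by independent uniform times in $[0,T]$. Let $\widehat X_j$ be the mean of $\varphi_j$ over the copies of train $j$. Then, for every $N$,*
$$\limsup_{T\to\infty}\ \operatorname{Prob}\big(|\Phi(\widehat X)-Y(P_T)|>2\eta\big)\le2d\,e^{-cN}.$$

*Proof.* By induction in (1), the exit times of a stream are continuous in the capacities and workloads wherever no packet reaches a link at a jump of its workload. Under an admissible law this holds almost surely. So $Y$ and all probe statistics, as functions on the space of all laws, are continuous at every admissible $P$.

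By Theorem 1, the probe statistics separate the points of $\mathcal K$. The Stone–Weierstrass theorem gives (a).

For (b), pass to a subsequence that attains the upper limit and along which $P_T\to P\in\mathcal K$. By continuity and (a), eventually
$$|Y(P_T)-\Phi(X(P_T))|<\eta .$$
Suppose first that each copy behaves as if it were sent alone. Then $\widehat X_j$ is a mean of $N$ independent variables in $[0,1]$ with expectation $X_j(P_T)$. Let $\Lambda>0$ be a Lipschitz constant of $\Phi$ on $[0,1]^d$ for the maximum norm. Hoeffding's inequality gives the stated bound with $c=2\eta^2/\Lambda^2$.

It remains to show that the copies interfere with vanishing probability. A time shift by $h$ changes $P_T$ by at most $|h|/T$ in total variation, so $P$ is stationary. By (H4) and Poincaré recurrence, under $P$ each link has infinite total idle time in the past.

Let all $d$ trains have their sending times in $[-h_0,h_0]$. Let $O_R$ be the open set defined by
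$$I_i\big(-h_0-(m-i+1)R,\ -h_0-(m-i)R\big)>b_iNd\varepsilon,\qquad 1\le i\le m .$$
By stationarity, $P(O_R)\to1$ as $R\to\infty$. Since $O_R$ is open, $\liminf P_T(O_R)\ge P(O_R)$. Moreover, with probability tending to one, the $Nd$ shifts are more than $mR+2h_0$ apart.

Suppose that they are, and that the traffic seen from a given shift lies in $O_R$. In the first of the $m$ intervals, link 1 releases all earlier probes and drains their residual. Link 2 does the same in the second interval, and so on. Later probes have no effect, by FIFO. So this copy behaves as if it were alone.

The probability of interference thus has upper limit at most $Nd(1-P(O_R))$. Letting $R\to\infty$ completes the proof. □

*Remark.* The condition in (b) concerns only time averages, in the spirit of hypotheses (9) and (10) of [1]. Successive sessions may approach different elements of $\mathcal K$ in any order. The condition holds almost surely for a sample of a stationary ergodic $P\in\mathcal K$. It generally fails if several links change regime together in the middle of a session, since the time-average law is then not a product.

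*Remark.* The class $\mathcal K$ need not be parametric. Fix $\theta>0$ and positive functions $\gamma_1,\gamma_2$ tending to zero at infinity. Take all paths of at most $1/\theta$ independent stationary links such that:

1. $C_i\in[\theta,1/\theta]$, all jumps of $W_i$ are at least $\theta$, $EW_i(0)\le1/\theta$ and $EI_i(0,1)\le1-\theta$;
2. for $x\ge1/\theta$, $P(I_i(0,x)=x)\ge\gamma_1(x)$;
3. for $x\ge1/\theta$, with probability at least $1-\gamma_2(x)$ all links are idle on a common open subinterval of $[-x,0]$ of length $\theta$.

These paths are admissible. Workloads whose jumps are at least $\theta$, and whose values at the integers obey given bounds, form a compact set, because they have boundedly many jumps in each bounded interval. So the class is tight by Markov's inequality. Its defining conditions survive weak limits, so it is compact.

## 5. Counterexamples

We now show that (H1) and (H3) cannot be removed from Theorem 1. We also show that the laws of individual interarrival times, which are what a histogram estimates, do not suffice even on one link.

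**Proposition 1.** *Let $\varepsilon=1/10$. In each of the following cases there are two stationary paths with equal capacities on which some stream has different delay laws.*

*(a) The paths have two links, satisfy all hypotheses except (H1), and are $\varepsilon$-equivalent.*

*(b) The paths have one link and are admissible, and each individual interarrival time of each $\varepsilon$-light train has the same law on both.*

*(c) The paths have two links, satisfy all hypotheses except (H3), and are $\varepsilon$-equivalent.*

*Proof.* (a) Let $b_1=b_2=1$. Let $(\tau_k)$ be a stationary renewal process whose gaps are 10 plus an exponential variable. Link 1 receives work 3 at each $\tau_k$, and link 2 receives work 1 at each $\tau_k+6$. On the second path, link 2 also receives work 1 at each $\tau_k+1$.

By (1) and (2), no probe of a light train reaches link 2 during $[\tau_k+\varepsilon,\tau_k+3]$. The workloads of the two paths differ only on $[\tau_k+1,\tau_k+2)$. The idle interval $[\tau_k+2,\tau_k+3]$ then drains any residual. So light trains have identical exit times on both paths.

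A packet of size 2 sent at time 0 is never faster on the second path. It is strictly slower there when some $\tau_k$ lies in $(0,1)$.

(b) Let $b_1=1$, and let $\tau$ be uniform on $[0,3)$. The link receives work $\xi_k/2$ at time $\tau+k$, for $k\in\mathbb Z$, where the bits $\xi_k$ are independent of $\tau$. On the first path they are independent and fair. On the second, the blocks $(\xi_{3k},\xi_{3k+1},\xi_{3k+2})$ are independent and uniform among triples of even sum. Both paths are admissible, and on both the bits are fair and pairwise independent.

The cell $[\tau+k-\frac14,\tau+k+\frac34)$ is always preceded by an idle interval of length $\frac14>\varepsilon$. So, given $\tau$, the delay of a probe sent in this cell depends on the bits only through $\xi_k$. The exit times of any two probes therefore have the same joint law on both paths.

Now send two packets of size 3, a time 3 apart. The link stays busy between their arrivals, so their exit times differ by 3 plus half the sum of three consecutive bits. This difference equals $9/2$ with probability $1/8$ on the first path. On the second path the three bits form a block with probability $1/3$, so the probability is $\frac23\cdot\frac18=\frac1{12}$.

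(c) Use the two links of (b) as link 2 of the two paths. In front of each, place an independent link with $b_1=1/20$, which receives work $14/5$ every 3 time units with a uniform phase.

By (1) and (2), light probes leave link 1 within windows of length $1/4$ that repeat with period 3. Between two windows, link 2 is idle long enough to drain any residual. Each window meets at most one of the intervals $[\tau+k,\tau+k+\frac12)$. So, given the two phases, the exit times depend only on one subsequence $(\xi_{3k+j})_k$. On both paths this subsequence consists of independent fair bits. The paths are therefore $\varepsilon$-equivalent. Hypothesis (H4) holds because blocks of three zeros recur.

Finally, consider the two packets of size 3. Each needs time $3/20$ at link 1, which is less than the idle time $1/5$ in each period. By (1) they reach link 2 exactly a time 3 apart, so the computation in (b) applies. □

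*Remark.* In (c), let link 1 carry no traffic at all with a small probability $\delta$. Both paths become admissible. The laws of any light train differ by at most $\delta$ in total variation, while the probabilities $1/8$ and $1/12$ are unchanged. So Theorem 2(a) fails for the class of all admissible paths, and some restriction such as compactness is needed.

## 6. Conclusions

On a series of independent FIFO links satisfying (H2)–(H4), arbitrarily light probes contain all the information needed to find the delay law of any stream, even under nonstationary cross traffic with arbitrary dependence in time. This justifies the premise of [1] in this model, provided that probe sizes may vary and that joint laws of interarrival times replace a single histogram. On a compact class of such paths the training phase can in principle be omitted.

Three questions remain open. The first is quantitative: our argument relies on idle events that can be very rare under heavy load, and we have no explicit bounds on $d$, on $c$ or on the probe sizes in Theorem 2. The second is how much accuracy is lost when probes have a prescribed minimum size. The third concerns cross flows that traverse several links, which our model excludes. Proposition 1(a) shows that arbitrary dependence between links defeats light probing, but it does not settle the case of independent flows with overlapping routes.
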